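# Tame Expectations: Semialgebraic Potentials Are Complete for Fault-Stable Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected potential method of Ngo, Carbonneaux, and Hoffmann bounds the expected cost of a probabilistic program by searching for a finitely described potential function. This paper proves a completeness theorem for the method with semialgebraic potentials. It covers non-recursive programs over real variables with polynomial guards and assignments, finite probabilistic branching, and non-determinism. The state space and the running time may be unbounded.

Fix a semialgebraic *size map*, such as a list of monomials, and measure distances through it. Call a program *stable* if its expected cost and total motion remain $O(\text{size}+b)$ when an adversary may displace the state by a total distance $b$. We show that a program is stable exactly when a Lipschitz potential pays for cost and motion, and that this potential can always be taken semialgebraic. For stable programs, semialgebraic potentials match every Lipschitz potential up to $\varepsilon\cdot\text{size}$. In particular, they match the true expected cost if it is Lipschitz. For rational input, a terminating algorithm decides whether a certificate with a given constant exists, up to an arbitrarily small gap in that constant.

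These results follow from a theorem of real algebraic geometry. Every Lipschitz solution of a semialgebraic system of difference inequalities is approximated on each ball by a semialgebraic approximate solution, whose complexity depends neither on the ball nor on the coefficients of the system.

## 1 Introduction

The expected potential method [1] assigns a non-negative number to every program state. This number must pay for the next step and for the expected potential afterwards, and it then bounds the expected cost of the whole execution. To automate the method, one restricts potentials to combinations of simple base functions. The experiments in [1] show that this often works, and that the resulting constants are often optimal.

It is not clear why the restriction should be harmless. The true expected cost is a potential whenever it is finite, but it need not have any finite description. Nor can one simply approximate it. The potential may be of order $n^2$ while each step must be paid for to within a constant, and the guards make the required inequalities discontinuous.

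Consider the program *disc* in Figure 1. It scans a quarter disc column by column, and each move within a column succeeds with probability $\frac12$. It has nested iteration, a reset, and a non-linear guard. From $x=y=0$, its expected cost is $\frac\pi2n^2+O(n)$, and the natural potential is transcendental.

```
while (x+1 <= n) {
  if (x*x + (y+1)*(y+1) <= n*n) { y = y+1 ⊕_{1/2} skip }
  else { x = x+1; y = 0 }
  tick(1)
}
```
*Figure 1. The program* disc.

We show that the sensitivity of the cost to disturbances determines whether a suitable finite description exists. Disturbances are measured through a size map, which for *disc* is $(n^2,nx,y)$. If cost and motion grow at most linearly in the size and the total disturbance, then a semialgebraic potential exists. Such potentials can be found and checked by quantifier elimination. For *disc*, they give the bound $(\frac\pi2+\varepsilon)n^2+O(n)$ for every $\varepsilon>0$.

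For the real-valued programs of Section 2 and any semialgebraic size map, the contributions are as follows.

- We prove that Lipschitz solutions of semialgebraic constraint systems have semialgebraic approximations of uniformly bounded complexity (Theorem 1).
- We prove that stability is equivalent to the existence of a Lipschitz potential for cost and motion, and to the existence of a semialgebraic one (Theorem 4).
- For stable programs, we identify the best bound that Lipschitz potentials can give, up to $\varepsilon\cdot\text{size}$. It is the expected cost under a vanishing proportion of faults, and semialgebraic potentials achieve it (Theorem 5).
- For rational input and $L<L'$, we give an algorithm that either finds a semialgebraic certificate with constant $L'$ or refutes all certificates with constant $L$ (Theorem 6).

## 2 Probabilistic programs

### 2.1 Essential notions

A set in $\mathbb R^k$ is *semialgebraic of complexity at most $D$* if $k\le D$ and it is a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$. The coefficients are arbitrary reals. A function is semialgebraic if its graph is. We use the following standard facts [3, 4].

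- **Definability.** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Sentences with rational coefficients are decidable.
- **Choice.** From a semialgebraic family of non-empty sets, one can choose elements semialgebraically in the parameter.
- **Cells.** Semialgebraic sets have finite cylindrical decompositions into analytic cells. In particular, functions of one variable are piecewise analytic and monotone.

Each fact holds with parameters, and the complexity of the output is bounded in terms of that of the input. The sets of complexity at most $D$ form one semialgebraic family. We may therefore quantify over, and choose, functions of complexity at most $D$.

Norms are Euclidean and balls $B(x,\rho)$ are closed.

### 2.2 Programs and potentials

A *program* consists of a non-empty semialgebraic set $X$ of configurations and a semialgebraic set of *steps*
$$(\sigma_0;\ p_1,\sigma_1,\dots,p_m,\sigma_m;\ c).$$
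Here $m$ is fixed, $\sigma_j\in X$, $p_j\ge0$, $\sum_jp_j=1$, and $c\ge0$. The step costs $c$ and leads from $\sigma_0$ to $\sigma_j$ with probability $p_j$. Several steps from one configuration express demonic choice. A configuration without steps is final.

This includes the procedure-free language of [1] with polynomial expressions, read over the reals. A configuration is a location and a valuation satisfying an invariant. A step may be a single command or a loop-free fragment between loop heads.

A *charge* is a real function $q$ on steps. A *potential* is a function $\Phi:X\to[0,\infty)$. It *pays for* $q$ if every step satisfies
$$\Phi(\sigma_0)\ \ge\ q+\sum_{j\ge1}p_j\Phi(\sigma_j).\tag{1}$$
The expected cost $\mathrm{ert}$ is the least $[0,\infty]$-valued solution of (1) with $q=c$ [2]. Hence every potential that pays for $c$ bounds it.

The rules of [1] establish exactly such inequalities. The potentials at the program points and their substitution instances serve as base functions. The slack in (1) supplies the rewrite functions.

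## 3 Stable resource bounds

### 3.1 Sizes and faults

A *size map* is a semialgebraic map $\varphi:X\to\mathbb R^n$. Put
$$\|\sigma\|=1+|\varphi(\sigma)|,\qquad d(\sigma,\sigma')=|\varphi(\sigma)-\varphi(\sigma')|.$$
Lipschitz conditions on $X$ refer to $d$. If $\varphi$ is polynomial of degree $k$, then Lipschitz potentials give bounds of degree at most $k$. The *motion* $\mu$ of a step is the diameter of $\{\varphi(\sigma_0),\dots,\varphi(\sigma_m)\}$.

A *fault* replaces the current configuration $\sigma$ by any $\sigma'$, and uses $d(\sigma,\sigma')$ units of a budget. For a charge $q\ge0$, let $V_q(\sigma,b)$ be the worst expected total charge with fault budget $b$. Formally, $V_q$ is the least function $X\times[0,\infty)\to[0,\infty]$ such that each $V_q(\cdot,b)$ satisfies (1) and
$$V_q(\sigma,b)\ge V_q(\sigma',b')\quad\text{whenever }b\ge b'+d(\sigma,\sigma').\tag{2}$$

**Definition.** A program is *stable* for $\varphi$ if there is a constant $C$ with $V_{c+\mu}(\sigma,b)\le C(\|\sigma\|+b)$ for all $\sigma$ and $b$.

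If an $L$-Lipschitz potential $\Phi$ pays for $q$, then $\Phi(\sigma)+Lb$ satisfies (1) and (2). Therefore
$$V_q(\sigma,b)\le\Phi(\sigma)+Lb.\tag{3}$$

### 3.2 A bound for the example

For *disc*, let a step be one iteration, let $X=\{n\ge1,\ 0\le x,y\le n\}$, and let $\varphi=(n^2,nx,y)$. The first branch has motion $1$, and the second has motion at most $n+y$. The Lipschitz potential $7n(n-x)+4(n-y)$ decreases by $2$ in expectation in the first branch, and by at least $3n$ in the second. By (3), the program is stable.

The correct constant comes from
$$\Phi=2\int_x^n\sqrt{n^2-z^2}\,dz+2\max\big(0,\sqrt{1+n^2-x^2}-y\big)+3(n-x).$$
It decreases by $1$ in expectation in the first branch. In the second it decreases by at least $2g+3-2\sqrt{1+g^2}\ge1$, where $g=\sqrt{n^2-(x+1)^2}$.

To see that $\Phi$ is Lipschitz, put $u=n^2$ and $v=nx$. The integral is $uA(v/u)$ with $A\in C^1[0,1]$, while $n^2-x^2=u-v^2/u$ and $n-x=(u-v)/\sqrt u$. All three have bounded gradients on the convex set $\{u\ge1,\ 0\le v\le u\}$. Theorem 5 therefore replaces $\Phi$ by a semialgebraic potential, at an additive loss of $\varepsilon\|\sigma\|$.

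### 3.3 Limitations

Stability is a real restriction, and it depends on $\varphi$. For instance, the symmetric random walk on $[0,n]$ is not stable for $(n^2,nx)$, since its total motion can be cubic. Faults may also change the location or restart a final configuration, at the price set by $\varphi$.

Our precision guarantee is additive. It says little when the cost is much smaller than the size.

Integer programs are covered through their real relaxations. Some restriction of this kind is unavoidable. Over the integers, `while (P(x)==0) tick(1)` is stable exactly when the polynomial $P$ has no zero, and that property is not semi-decidable.

Finally, semialgebraic potentials may contain roots and quotients, which the templates implemented in [1] do not offer. We make no claim about efficiency.

## 4 Semialgebraic solutions of Lipschitz constraints

A *constraint* on $\mathbb R^n$ is a tuple $\kappa=(x_0,\dots,x_m;a_0,\dots,a_m;c_\kappa)$ with $x_j\in\mathbb R^n$, $\sum_ja_j=0$, and $\sum_j|a_j|\le2$. Let $|\kappa|$ be the diameter of its points, and put $\kappa[f]=\sum_ja_jf(x_j)$. If $f$ is $L$-Lipschitz, then
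$$|\kappa[f]|\le L|\kappa|.\tag{4}$$

A function $f$ *satisfies $\kappa$ with loss $e$* if $\kappa[f]\ge c_\kappa-e|\kappa|$. A constraint *lies in* a set if all its points do. A *system* is a semialgebraic set of constraints with a fixed $m\ge1$. A *solution* is a $1$-Lipschitz function $\mathbb R^n\to\mathbb R$ that satisfies all of them with loss $0$.

Let $\Phi$ be a solution and $B$ a ball of radius $\rho$. An *$\varepsilon$-model* of $\Phi$ on $B$ is a semialgebraic function $\Psi$ such that:

- $|\Psi-\Phi|\le\varepsilon\rho$ on $B$;
- $\Psi$ satisfies with loss $\varepsilon$ every constraint of the system that lies in $B$.

**Theorem 1 (Uniform approximation).** *For all $D$ and $\varepsilon>0$ there is a $D'$ with the following property. Every solution of a system of complexity at most $D$ has, on every ball, an $\varepsilon$-model of complexity at most $D'$. The model can be taken to be defined and $(1+\varepsilon)$-Lipschitz on all of $\mathbb R^n$.*

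The loss is proportional to the diameter of each constraint, however small that is compared with the ball. Approximation in the supremum norm handles only the long constraints.

*Proof.* The proof is by induction on $n$ and is given in Appendices A–D. It has three stages.

1. Along a semialgebraic curve of balls, the constraints vary slowly away from boundedly many points. Averaging the solution along the curve gives a solution of a system in dimension $n-1$, to which the induction hypothesis applies.
2. A second induction passes from curves of balls to all balls that are far, relative to their radius, from a finite set.
3. The points of this set are removed one at a time by averaging over scales. ∎

## 5 Completeness of the analysis

Fix a program and a size map. We first turn a bound under faults into a Lipschitz potential.

**Lemma 2 (Averaging the budget).** *Let $q\ge0$ and $V_q(\sigma,b)\le C(\|\sigma\|+b)$, with $C>0$. For each $\varepsilon\in(0,1]$, some Lipschitz potential $\Phi$ pays for $q-\varepsilon\mu$ and satisfies $\Phi(\sigma)\le V_q(\sigma,\varepsilon\|\sigma\|)$.*

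*Proof.* Write $V=V_q$, which is non-decreasing in $b$ by (2). Put $\Lambda=2C/\varepsilon$ and
$$H(\sigma,s)=\frac1\Lambda\int_{\varepsilon e^{-\Lambda}s}^{\varepsilon s}V(\sigma,b)\frac{db}b,\qquad\Phi(\sigma)=H(\sigma,\|\sigma\|).$$
The upper bound on $\Phi$ is immediate. Each $H(\cdot,s)$ is an average of potentials that pay for $q$, so it pays for $q$. Moreover, $0\le\partial_sH(\sigma,s)\le2C/\Lambda=\varepsilon$ for almost all $s\ge\|\sigma\|$.

Given a step, let $s=\max_j\|\sigma_j\|$. Then
$$\Phi(\sigma_0)\ge H(\sigma_0,s)-\varepsilon\mu\ge q-\varepsilon\mu+\sum_{j\ge1}p_j\Phi(\sigma_j).$$

For the Lipschitz bound, take $\sigma,\sigma'$ at distance $d$, and let $s$ be the larger of their sizes. Then $d\le2s$. By (2),
$$H(\sigma',s)-H(\sigma,s)\le\frac{e^\Lambda}{\Lambda\varepsilon s}\int_0^{\varepsilon s}\big(V(\sigma,b+d)-V(\sigma,b)\big)\,db\le\frac{e^\Lambda d\,V(\sigma,3s)}{\Lambda\varepsilon s}\le2e^\Lambda d.$$
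At both configurations, $\Phi$ differs from $H(\cdot,s)$ by at most $\varepsilon d$. ∎

Next we pass from balls to the whole state space. This uses the sweeping lemma, Lemma C.2.

**Proposition 3 (Replacing a potential).** *Let $q$ be a semialgebraic charge, let $L>0$, and let $\Phi$ be an $L$-Lipschitz potential that pays for $q$. For each $\varepsilon>0$, some semialgebraic $(L+\varepsilon)$-Lipschitz potential $\Psi$ pays for $q-\varepsilon\mu$ and satisfies $\Psi(\sigma)\le\Phi(\sigma)+\varepsilon\|\sigma\|$.*

*Proof.* By scaling, assume $L=1$. The function $f(x)=\inf_\sigma(\Phi(\sigma)+|x-\varphi(\sigma)|)$ is non-negative and $1$-Lipschitz, and $\Phi=f\circ\varphi$. Thus $f_0=f-f(0)$ solves the following system in the unknown $g$:
$$g(\varphi(\sigma_0))-\sum_{j\ge1}p_jg(\varphi(\sigma_j))\ge q,\qquad g(x)-g(x')\ge-|x-x'|,\qquad g(x)-g(0)\ge-f(0).$$
These range over all steps and all $x,x'$. Each constraint has only one positive coefficient. Satisfaction with a given loss is therefore preserved by pointwise minima.

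Fix small $\tau,\delta>0$. Call a function *$r$-valid* if it has complexity at most $D'$, is $2$-Lipschitz, vanishes at $0$, and satisfies the constraints in $B(0,r)$ with loss $\delta$. By Theorem 1 we can fix $D'$ so that, for every $r$, some $r$-valid function is within $2\delta r$ of $f_0$ on $B(0,r)$.

Let $g_1,\dots,g_K$ be semialgebraic functions forming a $\delta$-net for the $1$-Lipschitz functions on $B(0,1)$ that vanish at $0$. Let $I_i$ be the set of $r$ for which some $r$-valid function is within $3\delta r$ of $rg_i(\cdot/r)$ on $B(0,r)$. These sets are semialgebraic. Hence, for some $r_0\ge1$, each either contains or misses $[r_0,\infty)$.

For $r\ge r_0$, choose a witness for each $i$ with $r\in I_i$, semialgebraically in $r$. Let $F_r$ be the minimum of these witnesses. Some $g_i$ is within $\delta$ of $f_0(r\,\cdot)/r$, and this $i$ has $r\in I_i$. Thus $F_r\le f_0+4\delta r$ on $B(0,r)$.

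For $r<r_0$, let $F_r$ be one fixed $2$-Lipschitz $(\delta/r_0)$-model of $f_0$ on $B(0,r_0)$, shifted to vanish at $0$. Now every $F_r$ satisfies the constraints in $B(0,r)$ with loss $\delta$, and $F_r\le f_0+4\delta r+2\delta$ there.

Lemma C.2 gives a semialgebraic $g$ that satisfies all constraints with loss $e=\delta+2\tau$, and
$$g(x)\le f_0(x)+4\delta M(\tau)|x|+2\delta.$$
Put $\Psi=(f(0)+g+e|\cdot|)\circ\varphi$. The three kinds of constraints show that $\Psi$ pays for $q-2e\mu$, is $(1+2e)$-Lipschitz, and is non-negative. It remains to choose first $\tau$ and then $\delta$ small enough. ∎

**Theorem 4 (Completeness).** *For every program and size map as in Sections 2 and 3, the following are equivalent.*

1. *The program is stable.*
2. *Some Lipschitz potential pays for $c+\mu$.*
3. *Some semialgebraic Lipschitz potential pays for $c+\mu$.*

*Proof.* Under statement 1, Lemma 2 gives a Lipschitz potential for $c+\mu/2$. Doubling it gives statement 2. In the same way, Proposition 3 and doubling lead from statement 2 to statement 3. Finally, a Lipschitz potential is $O(\|\sigma\|)$, so inequality (3) shows that statement 3 implies statement 1. ∎

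**Theorem 5 (Optimal constants).** *Let the program be stable. For each $\varepsilon>0$, some semialgebraic Lipschitz potential $\Psi$ pays for $c$ and satisfies*
$$\mathrm{ert}(\sigma)\le\Psi(\sigma)\le V_c(\sigma,\varepsilon\|\sigma\|)+\varepsilon\|\sigma\|\qquad\text{for all }\sigma.$$
*Consequently, for every Lipschitz potential $\Phi$ that pays for $c$ and every $\varepsilon>0$, one can arrange $\Psi\le\Phi+\varepsilon\|\cdot\|$. If $\mathrm{ert}$ is Lipschitz, this applies to $\Phi=\mathrm{ert}$.*

*Proof.* Since $V_c\le V_{c+\mu}$, Lemma 2 applies to $q=c$. Follow it by Proposition 3, using a parameter $\varepsilon'\le\min(\varepsilon,1)$ in both. This gives a semialgebraic Lipschitz potential for $c-2\varepsilon'\mu$, bounded by $V_c(\sigma,\varepsilon'\|\sigma\|)+\varepsilon'\|\sigma\|$.

Add $2\varepsilon'$ times the potential from statement 3 of Theorem 4. The sum pays for $c$, and it obeys the stated bound when $\varepsilon'$ is small. The consequence follows from (3) after rescaling $\varepsilon$. ∎

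By (3), every $L$-Lipschitz potential for $c$ is at least $V_c(\sigma,\varepsilon\|\sigma\|)-L\varepsilon\|\sigma\|$. The faults in Theorem 5 therefore cannot be avoided by choosing a better Lipschitz potential.

## 6 Automatic inference

An *$L$-certificate* is an $L$-Lipschitz potential that pays for $c+\mu$ and is at most $L\|\cdot\|$. It may be an arbitrary function. By Theorem 4, a program is stable exactly when it has an $L$-certificate for some $L$.

**Theorem 6 (Deciding up to a gap).** *There is an algorithm that takes a program and a size map, both defined with rational coefficients, and rationals $0<L<L'$. It always halts. It either returns a semialgebraic $L'$-certificate or correctly reports that no $L$-certificate exists.*

*Proof.* For $k=1,2,\dots$, decide the following first-order sentences.

- (a) There is a semialgebraic $L'$-certificate of complexity at most $k$.
- (b) There are $k$ steps for which the inequalities defining an $L$-certificate, restricted to these steps and their configurations, have no solution.

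If (a) holds, quantifier elimination produces a certificate with real algebraic coefficients. If (b) holds, no $L$-certificate exists.

Suppose (b) never holds. A solution on finitely many configurations extends to an $L$-Lipschitz function on $X$, which we can truncate between $0$ and $L\|\cdot\|$. Such functions form a compact set under pointwise convergence, and each step imposes a closed condition. Hence an $L$-certificate exists.

Apply Proposition 3 to it and divide by $1-\varepsilon$. The result is a semialgebraic $\frac{L+\varepsilon}{1-\varepsilon}$-certificate. Thus (a) eventually holds. ∎

In particular, stability is semi-decidable for rational input. For a stable program, the least certificate constant can be computed to any precision.

## 7 Related work

**Expected cost analysis.** Our starting point is [1], which builds on expected-runtime transformers [2] and is closely related to ranking supermartingales [7]. The completeness results we know are of three kinds.

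The first kind allows very expressive certificates. These are assertions with undecidable entailment [8], or arbitrary functions on states [9, 10, 11]. The second kind shows that a search finds a polynomial certificate under compactness assumptions, provided that one exists [12, 13]. The third kind analyzes programs with constant updates and restricted guards [14, 15, 16]. Theorems 4 and 5 derive the existence of a checkable certificate from a semantic property, for polynomial guards and updates on unbounded domains.

**Robustness.** The idea that tolerance of perturbations makes verification effective goes back to Fränzle [17] and to Asarin and Bouajjani [18]; see also [19]. Those results concern reachability, chiefly on compact domains. Converse Lyapunov theorems relate robustness to the regularity of certificates [20]. The link between the total length of perturbations and Lipschitz Lyapunov functions appears in work of Fathi and Pageault [21]. Lemma 2 is a quantitative, probabilistic relative of that link.

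**Tame geometry.** Kurdyka and Orro approximate inner distances by tame functions [22]. Parusiński and Rainer replace Lipschitz selections of affine-set valued maps by definable ones [23]. Their result is the closest in form to Theorem 1. Apart from the Lipschitz condition, however, their constraints concern one point at a time. The approximation results of [24] start from a function that is already definable.

Lemma A.1 is a Bernstein-type inequality for algebraic functions [25]. Lemmas A.3 and B.1 are quantitative variants of facts from the theory of Lipschitz stratifications [26, 27]. We prove the forms that we need, using the finiteness principle of Fefferman and Shvartsman [5] for Lemma B.1.

## 8 Conclusion

For stable programs over the reals, restricting Lipschitz potentials to semialgebraic ones loses only an arbitrarily small multiple of the size. Stability itself is equivalent to the existence of such a potential for cost and motion.

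Several questions remain. We do not know useful bounds on the complexity in Theorem 1, or when the templates of [1] already suffice. It would also be valuable to treat recursion, and to find a second-order version for walks without drift.

## Appendix A. Slow variation of semialgebraic families

A number is *controlled* if it is bounded in terms of the complexity of the data and the precision parameters. The bound must not depend on real coefficients or on the solution $\Phi$. A set or function is controlled if it is semialgebraic of controlled complexity.

Throughout, $C$ denotes a controlled positive number and $T$ a non-empty finite subset of $\mathbb R$ of controlled size. **Constants in $O(\cdot)$ depend only on $n$.**

The conclusions of the next three lemmas are first-order. By choice, their sets $T$ can be taken to depend semialgebraically on any parameters.

**Lemma A.1.** *For a controlled function $g$ of one variable there are $T$ and $C$ such that, on its domain outside $T$,*
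$$|g'(t)|\le C|g(t)|/\operatorname{dist}(t,T).$$

*Proof.* Split the domain into points and open intervals on which $g$ is analytic. Put the points and the endpoints in $T$.

On an interval where $g$ is non-constant, $P(t,g(t))=0$ for some irreducible complex polynomial $P$ of controlled degree $D$. No $P(\cdot,w)$ vanishes identically. Add to $T$ the real parts of the zeros of $P(\cdot,0)$, and of the leading coefficient and discriminant of $P$ in its second variable.

Then $g$ continues holomorphically to the complex disc of radius $d=\operatorname{dist}(t,T)$ about $t$. It has no zero there and takes each value at most $D$ times. By Bloch's theorem, the image of a branch of $\log g$ contains a disc of radius $\beta d|g'(t)/g(t)|$, where $\beta>0$ is absolute. This disc cannot contain $D+1$ points that are congruent modulo $2\pi i$. Its radius is therefore at most $\pi D$. ∎

**Lemma A.2.** *Let $E\subseteq\mathbb R\times\mathbb R^k$, $e:E\to[0,\infty]$, and $(g_1,\dots,g_K):E\to\mathbb R^K$ be controlled. Suppose that along every semialgebraic section $t\mapsto(t,\xi(t))\in E$, for all but finitely many $t$ and all $\lambda>0$,*
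$$|g_i'|\le\lambda|g_i|\text{ for all }i\quad\Longrightarrow\quad e\le\lambda.$$
*Then there are $T$ and $C$ with $e(t,\xi)\le C/\operatorname{dist}(t,T)$ on $E$.*

*Proof.* Along a controlled section, the exceptional set is finite and controlled. Lemma A.1 therefore gives the conclusion along that section.

Let $\bar e(t)=\sup_\xi e(t,\xi)$, and suppose that $\bar e=\infty$ on a bounded open interval $I$. For every $M$, choose a section over $I$ with $e\ge M$. Its complexity is independent of $M$. Some point of $I$ has distance at least $|I|/(2|T|+2)$ from the set $T$ of that section. This bounds $M$, a contradiction.

So $\bar e$ is finite outside a controlled finite set. Now use a section with $e\ge\bar e/2$. ∎

**Lemma A.3.** *Let $Y$ be the unit ball of $\mathbb R^k$, let $I\subseteq\mathbb R$, and let $G:I\times Y\to\mathbb R$ be controlled. Suppose each $G(t,\cdot)$ is $L$-Lipschitz and bounded by $L$. Then there are $C$ and a set $T$ containing the boundary of $I$ such that every $G(\cdot,y)$ is continuous on $I\setminus T$ and*
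$$|\partial_tG(t,y)|\le CL/\operatorname{dist}(t,T)$$
*wherever the derivative exists.*

*Proof.* Let $\Delta$ be the set of $(t,y)$ such that $G(\cdot,y)$ is discontinuous at $t$. It is finite over each $y$, so $\dim\Delta\le k$. By the uniform Lipschitz bound, each fibre $\Delta_t$ is open in $Y$. Hence only finitely many fibres are non-empty. Put their values of $t$, and the boundary of $I$, in $T$.

Let $E$ consist of the interior points of $I\times Y$ near which $G$ is $C^1$. Along a section, $|\partial_tG|\le|G'|+L|y'|$. Lemma A.2 therefore applies to $e=|\partial_tG|/(2L)$, with $G$ and the coordinates of $y$ as the $g_i$. This proves the derivative bound on $E$.

For a dense set of $y$, all but finitely many points of $I\times\{y\}$ belong to $E$. For these $y$ and $[t,t']\subseteq I\setminus T$, integration gives
$$|G(t',y)-G(t,y)|\le\int_t^{t'}\frac{CL\,ds}{\operatorname{dist}(s,T)}.$$
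By continuity in $y$, this holds for every $y$. ∎

## Appendix B. Moving constraints

We use two published results.

**Finiteness principle** [5, Theorem 1.2]. For each $k$ there is a $\gamma\ge1$ with the following property. Assign a non-empty compact convex subset of $\mathbb R^k$ to every point of a pseudometric space. If every set of at most $2^k$ points admits a $\lambda$-Lipschitz selection, then the whole space admits a $\gamma\lambda$-Lipschitz selection.

**Existence for differential inclusions** [6, Chapter 2, §1]. Let $A(t,\theta)$ be a locally bounded set-valued map on an open subset of $\mathbb R\times\mathbb R^k$, with closed graph and non-empty convex values. Then $\theta'\in A(t,\theta)$ has a local Lipschitz solution through every point.

Write points of $\mathbb R^n$ as $(t,y)\in\mathbb R\times\mathbb R^{n-1}$. If a constraint has $x_0=(t,y)$, call $t$ its *time* and $y$ its *base*. Its *shape functions* are the coordinates of the vectors $x_j-x_0$, the coefficients $a_j$, and $c_\kappa$.

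**Lemma B.1.** *For a controlled system $\mathcal S$ there are $T$ and $C$ with the following property. Let $J$ be a compact interval disjoint from $T$, and put $\lambda=C/\operatorname{dist}(J,T)$. Any finitely many constraints $\kappa_\alpha\in\mathcal S$ with a common time in $J$ lie on Lipschitz curves $\kappa_\alpha(t)\in\mathcal S$, $t\in J$, such that $\kappa_\alpha(t)$ has time $t$ and, almost everywhere,*
$$|g'|\le\lambda|g|\ \text{ for each shape function }g,\qquad|y_\alpha'|\le\lambda|y_\alpha|,\tag{5}$$
$$|y_\alpha'-y_\beta'|\le\lambda|y_\alpha-y_\beta|.\tag{6}$$
*Neither $T$ nor $C$ depends on the number of constraints. The set $T$ can be chosen semialgebraically in parameters.*

*Proof.* Decompose $\mathcal S$ into cells, with time as the first coordinate. Put in $T$ the points of the induced decomposition of the time axis. Each cell over an open interval $I$ has a semialgebraic $C^1$ chart $(t,\theta)\in I\times\mathbb R^l$. Count $1+|\theta|^2$ as an additional shape function.

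A *$\lambda$-velocity* of a constraint is a vector $\theta'$ for which the tangent vector $(1,\theta')$ satisfies (5). The $\lambda$-velocities form a closed convex set. These sets are locally bounded, because time, base, and shape determine the constraint linearly and the chart is an immersion.

For a tuple of $2^{n-1}$ constraints with a common time, let $e$ be the infimum of the $\lambda$ for which they have $\lambda$-velocities satisfying (6). Apply Lemma A.2, taking as the $g_i$ the shape functions and the coordinates of $y_\alpha$ and of $y_\alpha-y_\beta$. Its hypothesis holds because a section supplies its own velocities at all but finitely many times. We obtain
$$e\le C_0/\operatorname{dist}(t,T).$$
This is a first-order condition on $T$, which gives the statement about parameters.

Put $\lambda_0=2C_0/\operatorname{dist}(J,T)$, and consider any finite tuple with a common time near $J$. Assign to each member the compact convex set of base velocities $y_\alpha'$ of its $\lambda_0$-velocities. Apply the finiteness principle with the pseudometric $|y_\alpha-y_\beta|$. It shows that the tuple has velocities satisfying (5) and (6) with $\lambda=\gamma\lambda_0$.

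The set of all such velocities is convex, is locally bounded, and has closed graph. The corresponding differential inclusion therefore has local solutions. The bound (5) for $1+|\theta|^2$ prevents escape from the charts, so the solutions extend over $J$. ∎

## Appendix C. Patching and sweeping

**Lemma C.1 (Patching).** *Let $B$ be a ball of radius $R$, let $R/h$ be controlled, and let $f:\mathbb R^n\to\mathbb R$ be any function. Suppose each ball $B'$ of radius $h$ centred in $B$ carries a controlled function $\Psi_{B'}$ with $|\Psi_{B'}-f|\le\delta h$. Then there is a controlled $\Psi$ with $|\Psi-f|\le\delta h$ on $B$ such that, for each constraint $\kappa$ in $B$:*

- *if $|\kappa|\ge h/2$, then $\kappa[\Psi]\ge\kappa[f]-4\delta|\kappa|$;*
- *if $|\kappa|<h/2$, then $\kappa[\Psi]\ge\kappa[\Psi_{B'}]-O(\delta)|\kappa|$ for some $B'$ in which $\kappa$ lies.*

*Proof.* Take a maximal $h/4$-separated set $\{z_i\}$ in $B$. Normalize the functions $\max(0,h/2-|x-z_i|)$ to a partition of unity $\{\chi_i\}$ on $B$. Its members are $O(1/h)$-Lipschitz, and only $O(1)$ of them are non-zero at any point. Put $\Psi=\sum_i\chi_i\Psi_i$, where $\Psi_i=\Psi_{B(z_i,h)}$. The approximation and the first claim are immediate.

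If $|\kappa|<h/2$ and some $\chi_i(x_j)\ne0$, then $\kappa$ lies in $B(z_i,h)$. Moreover,
$$\Psi(x_j)-\sum_i\chi_i(x_0)\Psi_i(x_j)=\sum_i\big(\chi_i(x_j)-\chi_i(x_0)\big)(\Psi_i-f)(x_j)=O(\delta)|\kappa|.$$
Thus $\kappa[\Psi]$ is within $O(\delta)|\kappa|$ of a convex combination of the $\kappa[\Psi_i]$. ∎

**Lemma C.2 (Sweeping).** *Let $\tau\in(0,1]$ and $M=M(\tau)=4e^{8/\tau}$. Let $(F_r)_{r>0}$ be a controlled family of $2$-Lipschitz functions on $\mathbb R^n$ that vanish at $z$. Then there is a controlled $\Psi$ with $\Psi(z)=0$ such that:*

1. *If $s=|x-z|>0$, then $\Psi(x)$ is a convex combination of values $F_r(x)$ with $s\le r\le Ms$.*
2. *If a constraint $\kappa$ has $s=\max_j|x_j-z|>0$, then $\kappa[\Psi]\ge\inf_{s\le r\le Ms}\kappa[F_r]-2\tau|\kappa|$.*

Constraints with $s=0$ have $\kappa[f]=0$ for every $f$. They hold automatically in any system that has a solution.

*Proof.* Assume $z=0$, and apply Lemma A.3 to $G(r,y)=F_r(ry)/r$. For $r\ge|x|$ outside $T$, the function $r\mapsto F_r(x)$ is continuous, with slope at most $4+2Cr/\operatorname{dist}(r,T)$.

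Define $\theta>0$ by $(1+\theta)^{2|T|}=2$. Surround each positive $t\in T$ by $[t/(1+\theta),t(1+\theta)]$. Every component $[a,b]$ of the union satisfies $1+\theta\le b/a\le2$. On each component, replace $F_r$ by the affine interpolation between $F_a$ and $F_b$.

The new family $\tilde F_r$ is controlled, and $\tilde F_r$ is a convex combination of functions $F_{r'}$ with $r/2\le r'\le2r$. For $r\ge|x|$, the function $r\mapsto\tilde F_r(x)$ has a controlled Lipschitz constant. Indeed, its slope is at most $8/\theta$ on the components, and outside them $\operatorname{dist}(r,T)\ge\theta r/2$.

Put $\Lambda=8/\tau$ and
$$H_s(x)=\frac1K\sum_{k=1}^K\tilde F_{2se^{k\Lambda/K}}(x).$$
This is a convex combination of functions $F_r$ with $s\le r\le Ms$.

Fix $x$. For all but finitely many $s\ge|x|$, the quantity $s\,\partial_sH_s(x)$ is a Riemann mean over $[0,\Lambda]$ of
$$w(u)=r\,\partial_r\tilde F_r(x)\big|_{r=2se^u}.$$
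The exact mean is $(\tilde F_{2se^\Lambda}(x)-\tilde F_{2s}(x))/\Lambda$. Its absolute value is at most $4s/\Lambda=\tau s/2$.

The function $r\,\partial_r\tilde F_r(x)$ is controlled, so $w$ has a controlled number of monotone pieces. Also $|w|\le Cs$. The total variation of $w$ is therefore at most a controlled multiple of $s$. For a controlled $K$, the Riemann error is then at most $\tau s/2$. Hence $s\mapsto H_s(x)$ is $\tau$-Lipschitz for $s\ge|x|$.

Set $\Psi(x)=H_{|x|}(x)$ and $\Psi(0)=0$. The first claim holds by construction. The second follows from
$$|\Psi(x_j)-H_s(x_j)|\le\tau(s-|x_j|)\le\tau|\kappa|.\qquad∎$$

## Appendix D. Proof of the uniform approximation theorem

For $n=0$, a solution is a constant and is its own model. Let $n\ge1$, and assume Theorem 1 in dimension $n-1$.

We *normalize* every system by adding the *Lipschitz constraints* $f(x)-f(x')\ge-|x-x'|$ and replacing $c_\kappa$ by $\max(c_\kappa,-|\kappa|)$. By (4), this preserves the solutions. If a solution exists, it also gives $|c_\kappa|\le|\kappa|$.

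An $\varepsilon$-model for a normalized system is $(1+\varepsilon)$-Lipschitz on its ball. Composing it with the nearest-point projection extends it to $\mathbb R^n$. This gives the last sentence of Theorem 1.

Fix a normalized system $\mathcal S$ and a solution $\Phi$. Identify a ball with its centre and radius.

### D.1 Curves of balls

**Proposition D.1.** *Let $\mathcal B$ be a controlled set of balls of dimension at most $1$, and let $\varepsilon>0$. There are a controlled finite set $Z\subset\mathbb R^n$ and a number $C$ such that $\Phi$ has a controlled $\varepsilon$-model on every $B(x,\rho)\in\mathcal B$ with $\operatorname{dist}(x,Z)\ge C\rho$. The set $Z$ is independent of $\Phi$ and can be chosen semialgebraically in parameters.*

*Proof.* **Step 1: straightening.** Split $\mathcal B$ into points and arcs. If the centre is constant on a piece, put it in $Z$. After further splitting and permuting coordinates, every other piece has the form
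$$x=(t,\zeta(t)),\qquad\rho=\rho(t),\qquad t\in I,$$
where $I$ is an open interval and $|\zeta_i'|\le1$. Extend $\zeta$ continuously by constants outside $I$.

The shear $S(t,y)=(t,y-\zeta(t))$ and its inverse are $k$-Lipschitz, with $k=1+\sqrt n$. Move the points of the constraints by $S$, divide each $c_\kappa$ by $k$, and normalize. Then $\Phi\circ S^{-1}/k$ solves the new system. An $\varepsilon/k^2$-model on $B((t,0),k\rho)$ pulls back to the required model.

We may therefore assume that the balls are $B((t,0),\rho(t))$. We construct a set $T$ and take $Z=T\times\{0\}$. Below, $\delta>0$ is sufficiently small in terms of $n$ and $\varepsilon$.

**Step 2: choosing functions on slices.** Put $h(t)=\delta^2\rho(t)$. A *label* is a triple $\omega=(u,p,g)$ taken from three fixed finite sets:

- $u$ belongs to a $\delta^2/4$-net in the unit ball of $\mathbb R^{n-1}$;
- $p$ belongs to a $\delta$-net in $[-1,1]$;
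- $g$ belongs to a $\delta$-net for the $1$-Lipschitz functions on $B(0,2)\subseteq\mathbb R^{n-1}$ that vanish at $0$. The members of this net are semialgebraic and bounded by $3$.

Let $Y_\omega(t)=B(\rho(t)u,2h(t))$. A function $\psi$ on $\mathbb R^{n-1}$ *fits $\omega$ at $t$ with tolerance $e$* if:

- (a) $|\psi(\rho(t)u+h(t)z)-h(t)g(z)|\le e\,h(t)$ for $|z|\le2$;
- (b) the function $(t',y)\mapsto pt'+\psi(y)$ satisfies with loss $e$ every $\kappa\in\mathcal S$ that has time $t$, has $|\kappa|\le3h(t)$, and projects into $Y_\omega(t)$.

Step 4 provides a constant $A$ that depends only on $n$. Suppose a $2$-Lipschitz $\psi$ fits with tolerance $A\delta$. Condition (b) is a controlled system for $\psi$ on $\mathbb R^{n-1}$, and projection does not increase diameters. Apply the induction hypothesis to $\psi/2$ on $Y_\omega(t)$, with precision $\delta/4$. It gives a $3$-Lipschitz function of controlled complexity $D_1$ that fits with tolerance $(A+1)\delta$.

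Let $I_\omega\subseteq I$ be the semialgebraic set of times at which such a function exists. Choose one, $\psi_{\omega,t}$, semialgebraically in $t\in I_\omega$. The functions
$$G_\omega(t,z)=\psi_{\omega,t}\big(\rho(t)u+2h(t)z\big)/h(t),\qquad|z|\le1,$$
are $6$-Lipschitz in $z$ and bounded by $6$.

Let $T$ contain the boundary of $I$, the set from Lemma A.1 for $\rho$, the sets from Lemma A.3 for all $G_\omega$, and the set from Lemma B.1 for $\mathcal S$. None of these choices involves $\Phi$. All can be made semialgebraically in parameters.

**Step 3: averaging the solution.** Let $t_0\in I$ and $\rho_0=\rho(t_0)$, and assume $\operatorname{dist}(t_0,T)\ge C\rho_0$. Put
$$B_0=B((t_0,0),\rho_0),\qquad J=[t_0-2\rho_0,t_0+2\rho_0],$$
$$\ell=\delta\rho_0,\qquad h_0=\delta^2\rho_0,\qquad\eta=\delta^3.$$
For a large enough controlled $C$, the interval $J$ avoids $T$, and the following are at most $\eta/\rho_0$ on $J$: the rate $|\rho'|/\rho$, the derivatives $|\partial_tG_\omega|$, and the constant $\lambda$ of Lemma B.1. In particular, $\rho(t)=(1+O(\eta))\rho_0$ and $\rho'=O(\eta)$ on $J$.

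Define
$$\bar\Phi(t,y)=\frac1\ell\int_0^\ell\Phi(t+s,y)\,ds.$$
This function is $1$-Lipschitz and within $\ell$ of $\Phi$. Its derivative $\partial_t\bar\Phi(t,y)=(\Phi(t+\ell,y)-\Phi(t,y))/\ell$ is $2/\ell$-Lipschitz.

Take a constraint $\kappa$ in $B_0$ and move it for time $s\le\ell$ by Lemma B.1. By (5) and Gronwall's inequality, its points stay within $O(\eta\rho_0)$ of their translates by $(s,0)$. Its coefficients and $c_\kappa$ change by factors $1+O(\eta)$. Since $\Phi$ satisfies every moved constraint, averaging gives $\kappa[\bar\Phi]\ge c_\kappa-O(\eta\rho_0)$. Consequently,
$$\bar\Phi\text{ satisfies with loss }O(\delta)\text{ every }\kappa\text{ in }B_0\text{ with }|\kappa|\ge h_0/2.\tag{7}$$

**Step 4: finding a label that fits.** Let $(t_1,y_1)\in B_0$. Choose $u$ with $|y_1-\rho_0u|\le h_0/4$, and choose $p$ within $\delta$ of $\partial_t\bar\Phi(t_1,y_1)$. Put $K=\bar\Phi(t_1,\rho(t_1)u)$, and choose $g$ within $\delta$ of
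$$z\mapsto\big(\bar\Phi(t_1,\rho(t_1)u+h(t_1)z)-K\big)/h(t_1).$$

We claim that some $2$-Lipschitz function fits $\omega=(u,p,g)$ at $t_1$ with tolerance $O(\delta)$. The implied constant is the constant $A$ of Step 2. The proof of the claim does not use the functions $\psi_{\omega,t}$.

The $2$-Lipschitz functions satisfying (a) form a compact set under pointwise convergence. So it suffices to treat finitely many constraints $\kappa_\alpha$ from (b), with a tolerance independent of their number.

Move these constraints by Lemma B.1, and write $y_\alpha(s)$ for their bases at time $t_1+s$. For $|s|\le2\ell$, these curves have speed $O(\eta)$ by (5). By (6), the map
$$y_\alpha(0)\longmapsto y_\alpha(s)-y_\alpha(0)$$
is well defined and $O(\eta)$-Lipschitz. Extend each coordinate by McShane's minimum formula and truncate. This gives maps $w_s:\mathbb R^{n-1}\to\mathbb R^{n-1}$ that are continuous in $s$, are $O(\eta)$-Lipschitz, and are bounded by $O(\eta\rho_0)$. Put
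$$\psi(y)=\frac1\ell\int_0^\ell\Phi\big(t_1+s,\,y+w_s(y)\big)\,ds-K.$$
This function is $2$-Lipschitz. It is within $O(\eta\rho_0)=O(\delta h_0)$ of $\bar\Phi(t_1,\cdot)-K$, which proves (a).

For (b), fix one of the constraints $\kappa$. Let $y(s)$ be its base curve and $x_j-x_0=(\tau_j,v_j)$ its initial offsets. Put $f_j(s)=\Phi(t_1+s,y(s)+v_j)$. The Lipschitz bound on $w_s$ gives
$$\psi(y(0)+v_j)+K=\frac1\ell\int_0^\ell f_j(s)\,ds+O(\eta)|\kappa|.\tag{8}$$

At time $t_1+s$, the $j$th point of the moved constraint is within $O(\eta)|\kappa|$ of
$$\big(t_1+s+\tau_j,\ y(s+\tau_j)+v_j\big).$$
Its coefficients are $a_j(1+O(\eta))$ and still sum to zero. Its right-hand side is $c_\kappa+O(\eta)|\kappa|$. Since $\Phi$ satisfies it,
$$\sum_ja_jf_j(s+\tau_j)\ge c_\kappa-O(\eta)|\kappa|.\tag{9}$$

Finally,
$$\frac1\ell\int_0^\ell\big(f_j(s+\tau_j)-f_j(s)\big)\,ds=\int_0^{\tau_j}\frac{f_j(s+\ell)-f_j(s)}\ell\,ds=\tau_j\big(p+O(\delta)\big).\tag{10}$$
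For the last equality, the two arguments of $\Phi$ are within $O(h_0)$ of $(t_1+\ell,y_1)$ and $(t_1,y_1)$, respectively, and $h_0/\ell=\delta$.

Average (9) over $[0,\ell]$ and substitute (8) and (10). This gives
$$\sum_ja_j\big(p\tau_j+\psi(y(0)+v_j)\big)\ge c_\kappa-O(\delta)|\kappa|,$$
which is (b). The claim follows, and so $t_1\in I_\omega$. Since $J$ contains no boundary point of $I_\omega$, we have $J\subseteq I_\omega$.

**Step 5: assembling the model.** On $B'=B((t_1,y_1),h_0)$, define the controlled function
$$\Psi_{B'}(t,y)=K+p(t-t_1)+\psi_{\omega,t}(y).$$
The projection of $B'$ is contained in $Y_\omega(t)$ for all $t\in J$. For $y$ in this projection,
$$\psi_{\omega,t}(y)=h(t)\,G_\omega\Big(t,\frac{y-\rho(t)u}{2h(t)}\Big).$$
By the rates in Step 3, this is $O(\eta)$-Lipschitz in $t$.

Let $\kappa$ lie in $B'$ and have time $t$. Freezing $\psi_{\omega,\cdot}$ at $t$ changes $\kappa[\Psi_{B'}]$ by $O(\eta)|\kappa|$. Since $|\kappa|\le2h_0\le3h(t)$, condition (b) shows that $\Psi_{B'}$ satisfies $\kappa$ with loss $O(\delta)$.

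On $B'$ we also have
$$\bar\Phi(t,y)=\bar\Phi(t_1,y)+p(t-t_1)+O(\delta h_0),$$
by the Lipschitz bound on $\partial_t\bar\Phi$. Together with (a) at $t_1$, this gives $|\Psi_{B'}-\bar\Phi|=O(\delta h_0)$.

Apply Lemma C.1 with $f=\bar\Phi$, using (7) for the long constraints. Since $|\bar\Phi-\Phi|\le\delta\rho_0$, the result is a controlled $O(\delta)$-model of $\Phi$ on $B_0$. ∎

### D.2 All balls away from a finite set

**Proposition D.2.** *For every controlled set $\mathcal B$ of balls and every $\varepsilon>0$, there are a controlled finite set $Z$ and a number $C$ such that $\Phi$ has a controlled $\varepsilon$-model on every $B(x,\rho)\in\mathcal B$ with $\operatorname{dist}(x,Z)\ge C\rho$.*

*Proof.* Let $k$ be the largest dimension of a slice of $\mathcal B$ with fixed radius. We use induction on $k$, for all $\varepsilon$ at once. If $k\le0$, Proposition D.1 applies.

Otherwise, decompose $\mathcal B$ into cells with the radius as the first coordinate. It suffices to treat one cell with $k$-dimensional slices. Such a cell is the union of a controlled family of curves $\mathcal B_{\rho,b}$, where $b\in(0,1)^{k-1}$ and every ball on the curve has radius $\rho$.

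Proposition D.1 gives a constant $C_1$ and a controlled family of finite sets $Z_{\rho,b}$. The set
$$\mathcal B'=\{B(z,(C_1+1)\rho):z\in Z_{\rho,b}\text{ for some }b\}$$
has slices of dimension at most $k-1$. Apply the induction hypothesis to it with precision $\varepsilon/(C_1+1)$, obtaining $Z$ and $C_2$.

Let $B(x,\rho)\in\mathcal B_{\rho,b}$, and assume
$$\operatorname{dist}(x,Z)\ge\big(C_1+C_2(C_1+1)\big)\rho.$$
If $\operatorname{dist}(x,Z_{\rho,b})\ge C_1\rho$, Proposition D.1 supplies the model. Otherwise, $B(x,\rho)$ is contained in a ball of $\mathcal B'$ whose centre has distance at least $C_2(C_1+1)\rho$ from $Z$. The model on that ball restricts to an $\varepsilon$-model on $B(x,\rho)$. ∎

### D.3 Removing the exceptional points

Call a constraint *ordinary* if it is not a Lipschitz constraint. For a finite set $Z'$ and $e\le1$, let $\mathsf H(Z',e)$ be the following statement.

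> For every $\eta\in(0,1]$ and every ball $B$ of radius $R$, there is a function $\Psi$, controlled with $\eta$ as an additional precision parameter, such that $|\Psi-\Phi|\le eR$ on $B$. It satisfies with loss $e$ all constraints in $B$, except possibly ordinary constraints that lie in a hole $B(z,\eta R)$ with $z\in Z'$.

Such a function is $2$-Lipschitz on $B$, and we extend it by projection. Our goal is $\mathsf H(\emptyset,\varepsilon)$.

**Starting point.** Apply Proposition D.2 to the set of all balls, with precision $\delta$. Let $Z$ and $C$ be the result, with $Z$ non-empty. Given $B$ and $\eta$, put $h=\eta R/(C+1)$.

A ball $B'$ of radius $h$ either carries a $\delta$-model or is contained in a hole. In the second case, use
$$\Psi_{B'}(x)=\min_i\big(\Phi(z_i)+|x-z_i|\big),$$
where the $z_i$ form a $\delta h/2$-net of $B'$. This function is controlled, $1$-Lipschitz, and within $\delta h$ of $\Phi$ on $B'$. Lemma C.1 with $f=\Phi$ now proves $\mathsf H(Z,O(\delta))$.

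**Removing one point.** We show that, for $z\in Z'$ and $\tau>0$ with $e+4\tau\le1$,
$$\mathsf H(Z',e)\ \Longrightarrow\ \mathsf H(Z'\setminus\{z\},e+4\tau).\tag{11}$$
Given $B$ and $\eta$, put $M=M(\tau)$ and $\eta'=\min(\eta,\tau/(2M))$. Use the hypothesis with hole parameter $\eta'$ in two ways.

For $r\le\tau R$, apply it to $B(z,r)$ and subtract the value at $z$. This gives a controlled $2$-Lipschitz function that vanishes at $z$. It satisfies with loss $e$ the constraints in $B(z,r)$, apart from ordinary ones in holes of radius $\eta'r$. These properties are first-order and do not mention $\Phi$. We may therefore choose such a function $F_r$ semialgebraically in $r$.

For $r>\tau R$, put $F_r=\Psi_0-\Psi_0(z)$, where $\Psi_0$ is the function that the hypothesis gives on $B$.

Let $\Psi$ be $\Psi_0(z)$ plus the function obtained from this family by Lemma C.2. By part 1 of that lemma, $\Psi=\Psi_0$ outside $B(z,\tau R)$, and $|\Psi-\Psi_0|\le4\tau R$ inside. This proves the required approximation.

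Let $\kappa$ be a constraint in $B$ that the conclusion of (11) does not exempt. We may assume $s=\max_j|x_j-z|>0$. We check that every $F_r$ with $s\le r\le Ms$ satisfies $\kappa$ with loss $e$.

- If $r\le\tau R$, then $\kappa$ lies in $B(z,r)$. It does not lie in the hole at $z$, because $\eta'r<s$.
- If $r>\tau R$, then $s>\tau R/M>\eta'R$. So $\kappa$ does not lie in the hole of $\Psi_0$ at $z$.

In both cases, the other holes have radius at most $\eta R$, so they do not exempt $\kappa$ either. Part 2 of Lemma C.2 shows that $\Psi$ satisfies $\kappa$ with loss $e+2\tau$. This proves (11).

Apply (11) once for each point of $Z$, with $\tau=\delta/|Z|$. The number of applications is controlled, so the final complexity is controlled. We obtain $\mathsf H(\emptyset,O(\delta))$. Taking $\delta$ small enough in terms of $n$ and $\varepsilon$ completes the induction and proves Theorem 1. ∎
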